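\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Asymptotically Optimal Group Testing for $s$ Defectives: $O(s)$ Stages Suffice for Every $s$-Uniform Hypergraph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study noiseless zero-error group testing with exactly $s$ defectives among $t$ samples, where $s$ is fixed. Vorobyev showed that 3 defectives can be found in 5 stages with the optimal number $3\log_2t(1+o(1))$ of tests. We extend this optimality to every $s$ and to arbitrary prior knowledge. If the defective set is a hyperedge of a given $s$-uniform hypergraph $(V,E)$, then $\log_2|E|+O_s(\log\log|E|)$ tests in at most $cs$ stages suffice, where $c$ is a large absolute constant. More generally, under any distribution on $s$-sets, each set of positive probability is found within $O_s(\log\log t)$ tests of its Shannon code length. The number of stages has the best possible order: some hypergraphs require $\lfloor(s-1)/2\rfloor$ stages to attain the leading term. The algorithm is obtained by the probabilistic method.
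\end{abstract}

\section{Introduction}

In group testing, which goes back to Dorfman~\cite{dorfman}, a few of $t$ samples are defective and have to be identified. A test is a subset of the samples, and its outcome tells whether the subset contains a defective. In this paper the outcomes have no errors, the algorithms are deterministic, and the number of defectives is exactly $s$.

An algorithm has $p$ stages if its tests form $p$ batches, each chosen using only the outcomes of earlier batches. Write $N_p(t,s)$ for the smallest worst-case number of tests of such an algorithm, and put
$$
C_p(s)=\limsup_{t\to\infty}\frac{N_p(t,s)}{\log_2t}.
$$
Counting gives $C_p(s)\ge s$. Vorobyev~\cite{v3} proved that $C_5(3)=3$ and asked for an extension to $s>3$. His first stage leaves a sparse hypergraph of candidate defective sets, and the later stages rely on this sparsity.

We show that \emph{every} uniform hypergraph can be searched at the counting bound in a bounded number of stages, and we find the order of this number. Let $P(s)$ be the least $p$ such that, in every $s$-uniform hypergraph $(V,E)$, an unknown defective hyperedge can be found in $p$ stages with $\log_2|E|(1+o(1))$ tests as $|E|\to\infty$. We prove that
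\begin{equation}\label{eq:main}
\lfloor(s-1)/2\rfloor\le P(s)\le cs
\end{equation}
for an absolute constant $c$. The complete hypergraph gives $C_{cs}(s)=s$ for all $s$ as a special case.

\subsection{Related work}

In the classical problem, one stage needs $\Omega(s^2\log t/\log s)$ tests~\cite{dr}, while two stages need only $O(s\log t)$~\cite{dgv}. The optimal constant was reached for $s=2$ in four stages~\cite{dvps} and then in two~\cite{v2}, and for $s=3$ in five~\cite{v3}.

For an arbitrary hypergraph, Triesch~\cite{triesch} showed that $\log_2|E|+O(s)$ fully adaptive tests suffice. Other adaptive algorithms appear in~\cite{gls,vnote}, and hypergraphs with a distribution on the hyperedges are treated in~\cite{nss}. De Bonis~\cite{debonis} gave a 3-stage algorithm with $O(\sqrt s\log|E|)$ tests. Besides~\cite{v3}, the closest result to ours is Vorobyev's bound $P(2)\le3$ for graphs~\cite{vnote}.

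\subsection{Our approach}

We keep disjoint sets of samples, called cells, each known to contain a defective. A non-adaptive binary search in a cell wastes no tests if the cell has a single defective. Otherwise it may waste many, so this loss has to be saved in advance.

The first saving comes from a test which is perfectly balanced whatever the number of defectives in a cell is, and yet allows that number to be estimated afterwards at almost no cost. This saving is too small by a polynomial factor in $s$, and repeated doubling would cost about $\log s$ stages per defective. We avoid the logarithm as follows. If many cells are small, they share the cost of doubling. If few are, we use the defectives of the large cells as noise, which lets us multiply the saving by a polynomial factor at once.

Several ingredients are borrowed. Grouping vertices by degree is taken from~\cite{vnote}. Constant-weight columns and the density $1-2^{-1/s}$ are used as in~\cite{dvps,v2,v3}. Lemma~\ref{lem:seeds} is a moment argument in the style of~\cite{jor}, and Lemma~\ref{lem:mask} adapts random coding with list decoding for the Z-channel.

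\subsection{Outline}

Section~\ref{sec:pre} sets up the framework. Sections~\ref{sec:alg} and~\ref{sec:low} prove the upper and the lower bound in~\eqref{eq:main}. Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:pre}

We write $\log$ for $\log_2$ and assume $t\ge4$. Constants in $O_s(\cdot)$ depend only on $s$, and those in $O(\cdot)$ are absolute. The notation $A\lesssim B$ means $A\le(\log t)^{O_s(1)}B$. We combine only $O_s(1)$ such inequalities along any run of the algorithm.

\subsection{Hypergraph framework}

Let $\mu$ be a distribution on the $s$-subsets of $[t]=\{1,\dots,t\}$, and let the defective set $S_{un}$ satisfy $\mu(S_{un})>0$. A defective that has been found is left out of all later tests. At any moment, let $r$ be the number of defectives not yet found. Conditioning $\mu$ on the outcomes so far gives a distribution $\nu$ on $r$-sets. We call the sets in its support \emph{hyperedges} and their probabilities \emph{weights}. The degree of a vertex is $d(v)=\sum_{e\ni v}\nu(e)$.

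We maintain disjoint \emph{cells} $V_1,\dots,V_m$ such that each hyperedge lies in their union and meets all of them. Initially $[t]$ is the only cell. The \emph{excess} is $k=r-m\ge0$.

Write $e\to\y$ if a procedure produces the outcome sequence $\y$ when $e$ is the defective hyperedge.

\begin{definition}
A procedure \emph{gains} $g\in\mathbb R$ on an outcome sequence $\y$ of length $N$ if $\nu\{e:e\to\y\}\lesssim2^{-N-g}$.
\end{definition}

Changing $N$ or $g$ by $O_s(\log\log t)$ does not affect this definition. Gains of consecutive procedures add up. If a complete run has $N$ tests and gains $0$, then $\mu(S_{un})\lesssim2^{-N}$, that is,
\begin{equation}\label{eq:goal}
N\le\log\frac1{\mu(S_{un})}+O_s(\log\log t).
\end{equation}

\subsection{Basic procedures}

\emph{Labelling.} Suppose that each vertex has one of $(\log t)^{O_s(1)}$ labels. Treat each pair (cell, label) as one sample. There are $s$-disjunctive codes of size $Q$ and length $O(s^2\log Q)$, and they identify up to $s$ defectives non-adaptively~\cite{eff}. So one stage of $O_s(\log\log t)$ tests finds the pairs that contain defectives. These become the new cells. A cell that yields more than one new cell is \emph{split}. Each split cell lowers $k$ by at least one.

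\emph{Reading.} Let $\phi$ map a cell into a set of size $Q\le t^{O_s(1)}$. Encode its values by distinct binary words of a common weight $w$ and length $\log Q+O_s(\log\log t)$, and use these words as the columns of one stage. If the outcome has weight $w$, then $\phi$ is constant on the defectives of the cell, and we learn its value. Otherwise, label each vertex by the first positive test that does not contain it. The defectives cannot all have the same label, so labelling splits the cell. Several cells can be read in the same two stages.

\emph{Random seeds.} We describe some procedures by giving independent random seeds to some of the vertices. Membership of a vertex in a test may depend only on the vertex, its own seed and the outcomes of earlier stages. The next lemma makes such procedures deterministic.

\begin{lemma}\label{lem:seeds}
Consider such a procedure with $O_s(\log t)$ tests, and any nonnegative weights $\nu$ on $r$-sets. Suppose that each outcome sequence $\y$ has a number $\alpha(\y)>0$ such that:
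\begin{enumerate}
\item[(i)] $\sum_e\nu(e)\Pr[e\to\y]\lesssim\alpha(\y)$;
\item[(ii)] for every hyperedge $e$, every nonempty set $T\subseteq e$ of seeded vertices and all values of their seeds,
$$
\Pr[e\to\y\mid\text{seeds of }T]\cdot\min_{v\in T}d(v)\lesssim\alpha(\y).
$$
\end{enumerate}
Then the seeds can be fixed so that $\nu\{e:e\to\y\}\lesssim\alpha(\y)$ for all $\y$.
\end{lemma}

\section{Algorithm for $s$ defectives}\label{sec:alg}

\begin{theorem}\label{th:up}
There is an absolute constant $c$ with the following property. For every distribution $\mu$ on the $s$-subsets of $[t]$, some algorithm with at most $cs$ stages finds every $S_{un}$ with $\mu(S_{un})>0$ using at most
$$
\log\frac1{\mu(S_{un})}+O_s(\log\log t)
$$
tests. In particular, every $s$-uniform hypergraph with $|E|\ge4$ can be searched in $cs$ stages with $\log|E|+O_s(\log\log|E|)$ tests, and $C_{cs}(s)=s$.
\end{theorem}

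\begin{remark}
The constant $c$ is large. For the complete 3-uniform hypergraph, the algorithm of~\cite{v3} still has fewer stages than ours.
\end{remark}

All lemmas are proved in the Appendix.

\begin{proof}[Proof of Theorem~\ref{th:up}]
For the second claim, take $\mu$ uniform on $E$ and delete the isolated vertices, so that $t\le s|E|$. We prove the first claim.

The algorithm runs in \emph{rounds} of $O(1)$ stages. Each cell has an integer \emph{level}, initially $\lceil\log t\rceil$, which its parts inherit when it is refined. At the start of a round we compute $\nu$ and label each vertex $v$ by the minimum of $\lfloor\log(1/d(v))\rfloor$ and the level of its cell. After the labelling stage, these labels become the levels $h_1,\dots,h_m$ of the new cells. For the rest of the round we restrict $\nu$ to the consistent hyperedges without renormalizing it.

The level of a vertex never increases. Moreover,
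\begin{equation}\label{eq:level}
|V_i|\le s2^{h_i+1},\qquad d(v)\le2^{-h_i}\quad(v\in V_i).
\end{equation}
The first inequality is inherited if the level has not changed, and follows from $\sum_vd(v)\le s$ if it has.

Number the cells so that $h=h_1$ is the smallest level. If $h>0$, put
$$
a^*=\Bigl(\frac kh+\sum_{i=1}^m\frac1{h_i}\Bigr)^{-1}\le h.
$$
On any hyperedge the reciprocal levels sum to at most $1/a^*$. Hence every nonempty subset $T$ of a hyperedge contains a vertex of level at least $a^*|T|$, and
\begin{equation}\label{eq:astar}
\min_{v\in T}d(v)\le2^{-a^*|T|}.
\end{equation}

The following three lemmas assume $k\ge1$ and $h>0$. Each gives a procedure with $O(1)$ stages. The first makes a gain at the risk of a comparable loss.

\begin{lemma}\label{lem:hash}
For $0\le a\le a^*$ there is a procedure that gains $ka$ if it splits no cell, and gains $-ja$ if it splits $j\ge1$ cells.
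\end{lemma}

The second makes a small gain at no risk.

\begin{lemma}\label{lem:start}
There is a procedure that gains $h/r^{69}$ if it splits no cell, and gains $0$ otherwise.
\end{lemma}

The third can gain much more than it risks. Given $\sigma\ge0$, call a cell \emph{low} if its level is at most $r^{70}\sigma$, and \emph{high} otherwise. Let $M$ be the number of low cells.

\begin{lemma}\label{lem:boost}
There is an absolute constant $c_1\ge1$ such that, if $\sigma<a^*$ and $1\le M<r^{0.01}/c_1$, then some procedure gains $k\min(r^{0.02}\sigma,a^*/4)$ if it splits no cell, and gains $-\sigma$ otherwise.
\end{lemma}

We keep two numbers $\sigma,\Sigma\ge0$, both initially zero, and preserve the following property:
\begin{equation}\label{eq:inv}
\text{the run so far gains }k\sigma+\Sigma.
\end{equation}
Thus $\sigma$ is reserved for each future split, and $\Sigma$ is a surplus. After computing the levels, a round performs the first applicable case below. In Cases 2--6 the update is made only if the procedure splits no cell.

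\begin{enumerate}
\item \emph{$k=0$ or $h\le\sigma+\Sigma$.} Read the identity map on $V_1$ and set $\Sigma=0$. If the cell is not split, its only defective has been found, and we remove the cell.
\item \emph{$M=0$.} Apply Lemma~\ref{lem:start} and add $h/r^{70}$ to $\sigma$.
\item \emph{$\sigma\ge a^*$ and $k/h\ge\sum_i1/h_i$.} Apply Lemma~\ref{lem:hash} with $a=a^*$ and add $ka^*\ge h/2$ to $\Sigma$.
\item \emph{$\sigma\ge a^*$.} Apply Lemma~\ref{lem:hash} with $a=a^*$ and add $a^*$ to $\sigma$.
\item \emph{$M\ge r^{0.01}/c_1$.} Apply Lemma~\ref{lem:hash} with $a=\sigma$ and double $\sigma$.
\item \emph{Otherwise,} apply Lemma~\ref{lem:boost} and add $\min(r^{0.02}\sigma,a^*/4)$ to $\sigma$.
\end{enumerate}
The algorithm stops when $r=0$.

By~\eqref{eq:level}, Case 1 gains $0$ when it finds a defective and $-h$ when it splits the cell. A split is impossible for $k=0$, so this case preserves~\eqref{eq:inv}. In the other cases the loss is at most $\sigma$ per split cell, and without a split the gain covers the update. Therefore~\eqref{eq:inv} always holds.

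It remains to count the rounds. Note that $\sigma$ never decreases, and that it is below every level in Cases 2--6. A round that splits a cell or finds a defective lowers $r+k$, so there are at most $2s$ such rounds. Call the other rounds \emph{quiet}.

\emph{Cases 2, 3 and 6.} In a sequence of consecutive quiet rounds, $r$ and $k$ are constant, while $h$ and $a^*$ do not increase. Case 2 occurs at most once in the sequence, since it makes $V_1$ low. Case 3 occurs at most twice, since then $\Sigma\ge h$. In Case 6 we have $h/r^{70}\le\sigma<h$, so the minimum is attained by its first term $O(1)$ times. It is attained by the second term at most four times, since then $\sigma\ge a^*$. These cases give $O(s)$ quiet rounds in total.

\emph{Case 4.} Charge $a^*/h_i$ to one defective of each cell $V_i$. The charges of a round sum to at least $1/2$. Fix a defective, and let $h'$ be its level when it is last charged. Its earlier levels are at least $h'$. The values $a^*$ in its earlier charges were all added to $\sigma$, so they sum to less than $h'$. The last value is at most $h'$. Hence this defective pays at most $2$, and there are at most $4s$ quiet rounds of this kind.

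\emph{Case 5.} Charge $c_1r^{-0.01}$ to one defective of each low cell. The charges of a round sum to at least $1$. In a low cell $V_i$ we have
$$
r^{-0.01}\le(\sigma/h_i)^{1/7000}.
$$
For a fixed defective, the ratio $\sigma/h_i$ is below $1$ at each charge and at least doubles between charges. Its payments are thus bounded by a geometric series with sum $O(1)$. This gives $O(s)$ quiet rounds.

So there are $O(s)$ stages in all, and~\eqref{eq:inv} implies~\eqref{eq:goal}.
\end{proof}

\section{Lower bound on the number of stages}\label{sec:low}

\begin{theorem}\label{th:low}
Let $s\ge5$ and $q=\lfloor(s-1)/2\rfloor$. There are $\varepsilon=\varepsilon(s)>0$ and $s$-uniform hypergraphs with arbitrarily large $|E|$ on which every algorithm with fewer than $q$ stages needs at least $(1+\varepsilon)\log|E|$ tests in the worst case.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:low}]
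Let $H_2$ be the binary entropy function, and put
$$
\gamma=\frac{1-H_2(1/2-0.03/q)}q,\quad A=\lceil4/\gamma\rceil,\quad K=20sA.
$$
Take disjoint sets $U_1,\dots,U_q$ with $|U_i|=2^{n_i}$, where $n_i=K^in$ and $n\to\infty$. Select each triple of $U_i$ independently with probability $1/|U_i|$. By Bernstein's inequality, the number of selected triples in a given $W\subseteq U_i$ differs from $\binom{|W|}3/|U_i|$ by more than $|U_i|^{3/2}$ with probability at most $2e^{-|U_i|}$. Fix a selection for which this happens for no $W$.

A hyperedge consists of a selected triple from one $U_i$ and any pair from each of the others. For even $s$, add one common vertex to all hyperedges. Then $\log|E|=2\sum_in_i+O_s(1)$.

Call stage $i$ \emph{short} if it has at most $An_i$ tests. While the stages are short, an adversary keeps the following structure before stage $i$. A pair is fixed in each of $U_1,\dots,U_{i-1}$. For each $l\ge i$ there is a set $W_l\subseteq U_l$ whose vertices have all been in the same tests, with $|W_l|\ge2^{-N'}|U_l|$. Here $N'\le2An_i/K=n_i/(10s)$ is the number of tests so far. All hyperedges built from the fixed pairs and the sets $W_l$ are consistent with the outcomes.

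To pass a short stage $i$, the adversary fixes any pair in $W_i$ and shrinks the other $W_l$ by the pigeonhole principle. After $q-1$ short stages many hyperedges would remain. So some stage $i<q$ is the first to have $N>An_i$ tests.

Fix a selected triple in $W_i$ and a pair inside it. Define distributions $\mathcal D_i,\dots,\mathcal D_q$ on the consistent hyperedges. Under $\mathcal D_i$ we use the fixed triple. Under $\mathcal D_l$, $l>i$, we use the fixed pair and a uniform selected triple of $W_l$. All remaining pairs are uniform and independent. For large $n$, each distribution has entropy at least
$$
2\sum_{l>i}n_l-sN'-O_s(1)\ge\log|E|-3n_i.
$$

Consider a test of stage $i$. If it contains a fixed vertex, its outcome is constant under $\mathcal D_i$. Otherwise let $x_l$ be its density in $W_l$, and put $z=\prod_{l>i}(1-x_l)^2$. Since $|W_l|\ge|U_l|^{0.9}$, the test is negative with probability $z+o(1)$ under $\mathcal D_i$ and $z(1-x_l)+o(1)$ under $\mathcal D_l$. If $0.4\le z\le0.6$, then some $x_l\ge0.2/q$. In every case, one of these probabilities is at distance at least $0.03/q$ from $1/2$.

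Hence one distribution makes at least $N/q$ tests biased in this way, and under it the outcome of the stage has entropy at most $(1-\gamma)N$. Some outcome then leaves at least $|E|2^{-3n_i-(1-\gamma)N}$ hyperedges. By the counting bound, the total number of tests is at least
$$
\log|E|-3n_i+\gamma N\ge\log|E|+n_1\ge(1+K^{-q})\log|E|
$$
in the worst case.
\end{proof}

\section{Conclusion}\label{sec:con}

For a fixed and exactly known number $s$ of defectives, $O(s)$ stages attain the counting bound asymptotically on all $s$-uniform hypergraphs, and this order cannot be lowered.

The exact values of $P(s)$ remain open. In particular, we do not know whether five stages suffice for every 3-uniform hypergraph. Theorem~\ref{th:low} does not apply to complete hypergraphs, and we do not know whether a single $p$ gives $C_p(s)=s$ for all $s$.

\appendix[Proofs of Lemmas]

\begin{proof}[Proof of Lemma~\ref{lem:seeds}]
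Let $K=(\log t)^{O_s(1)}$ bound the factors hidden in (i) and (ii). Fix $\y$, write $\alpha=\alpha(\y)$, and put $Z=\nu\{e:e\to\y\}$. Expand $\mathbb EZ^{n+1}$ as a sum over hyperedges $e_1,\dots,e_n,e$, and condition on the seeds of $e_1,\dots,e_n$. Let $T$ be the set of seeded vertices of $e$ that lie in $e_1\cup\dots\cup e_n$.

By (i), the hyperedges $e$ with $T=\emptyset$ contribute a factor of at most $K\alpha$. Assign every other $e$ to a vertex $v\in T$ of least degree. By (ii), those assigned to $v$ contribute at most $\sum_{e\ni v}\nu(e)K\alpha/d(v)=K\alpha$. There are at most $nr$ such vertices. So
$$
\mathbb EZ^{n+1}\le(1+nr)K\alpha\,\mathbb EZ^n,
$$
and $\mathbb EZ^n\le(nrK\alpha)^n$. Markov's inequality gives $\Pr[Z>2nrK\alpha]\le2^{-n}$. Take $n=O_s(\log t)$ greater than the maximal number of tests, and apply the union bound over $\y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
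Round $a$ down to an integer. Give every vertex a uniform $a$-bit seed, and read the seeds in all cells. This takes $ma+O_s(\log\log t)$ tests.

If $\y$ splits no cell, it determines all $r$ seeds on $e$, and we put $\alpha(\y)=2^{-ra}$. If it splits $j\ge1$ cells, it determines at least $m-j$ seeds, and we put $\alpha(\y)=2^{-(m-j)a}$. In both cases $\Pr[e\to\y]\le\alpha(\y)$ for all $e$. Conditioning on the seeds of $T$ multiplies this probability by at most $2^{a|T|}$. By~\eqref{eq:astar}, Lemma~\ref{lem:seeds} applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
Here $r\ge2$. We may assume $h\ge400r^2$, since otherwise the required gain is $O_s(1)$ and no tests are needed. We use the inequality $1-x^{1/r}\ge(1-x)/r$ for $0\le x\le1$.

\emph{A balanced test.} Fix a cell $A$. Let $R_1,R_2,R_3$ be random sets with independent memberships, which omit a vertex with probabilities $(1/2)^{1/r}$, $(3/4)^{1/r}$ and $(3/4)^{1/r}$. The event $\mathcal H$ that a given hyperedge $e$ meets all three has probability $1/32$. For $J\subseteq\{1,2,3\}$, let $\pi(J)$ be the probability that $\{i:v\in R_i\}=J$. Put
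\begin{gather*}
x_1=(9/16)^{1/r},\qquad x_2=x_3=(3/4)^{1/r},\\
\rho(J)=(4/7)^{1/r}\prod_{i\in J}(1-x_i)\prod_{i\notin J}x_i,\\
f(I)=\sum_{J\cap I=\emptyset}\rho(J)=(4/7)^{1/r}\prod_{i\in I}x_i.
\end{gather*}
These values are chosen so that
\begin{equation}\label{eq:tie}
f(\{1\})=f(\{2,3\})=(9/28)^{1/r}.
\end{equation}
We have $1/(112r^3)\le\rho(J)\le(9/14)^{1/r}\pi(J)$. So both $\rho(J)$ and $\pi(J)-\rho(J)$ are at least $2\Delta$, where $\Delta=1/(700r^4)$.

Obtain $f_A$ from $f$ by multiplying the two values in~\eqref{eq:tie} by $1+\Delta$. Define $\rho_A$ by $f_A(I)=\sum_{J\cap I=\emptyset}\rho_A(J)$. M\"obius inversion gives $|\rho_A-\rho|\le2\Delta$, so $0\le\rho_A\le\pi$. Form a test $Q$ by omitting a vertex with pattern $J$ independently, with probability $\rho_A(J)/\pi(J)$ if it is in $A$ and $\rho(J)/\pi(J)$ otherwise.

Let $j=|e\cap A|$. By inclusion--exclusion,
$$
\Pr[\mathcal H,\ e\cap Q=\emptyset]=\sum_I(-1)^{|I|}f_A(I)^jf(I)^{r-j}.
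$$
The terms $I=\{1\}$ and $I=\{2,3\}$ cancel by~\eqref{eq:tie}, whatever $\Delta$ is. The sum therefore equals $\frac47\cdot\frac7{16}\cdot\frac14\cdot\frac14=\frac1{64}$. So, given $\mathcal H$, the test $Q$ is negative with probability exactly $1/2$ for every $j$.

On the other hand, for $v\in e\cap A$,
\begin{multline*}
\Pr[\mathcal H,\ e\cap Q=\emptyset,\ v\notin R_1]\\
=\sum_I(-1)^{|I|}f_A(I\cup\{1\})f_A(I)^{j-1}f(I)^{r-j}\\
=b-\tfrac9{28}(1+\Delta)^{j-1}(1+\Delta-x_1),
\end{multline*}
where $b$ does not depend on $j$. Also, $\Pr[\mathcal H,\ v\notin R_1]$ does not depend on $j$. Hence, given $\mathcal H$ and either outcome of $Q$, the probabilities of $v\notin R_1$ for different $j$ are at least $\Delta^2$ apart.

\emph{Estimating the number of defectives in a cell.} Put
$$
B=\lfloor h/5\rfloor,\qquad n=\lfloor B/(16r^2)\rfloor,\qquad g=n\Delta^4/4.
$$
Take $B$ independent sets distributed as $R_1$. Take $B$ further independent pairs $R'\subseteq R$, with $R$ distributed as $R_1$ and $R'$ as $R_2$, independently over the vertices. In the first stage, test the $B$ single sets and all sets $R$. In the second, test $R'$ whenever $R$ was positive.

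We condition each vertex on lying in at least $B/(8r)$ single sets and at least $B/(8r)$ sets $R'$. By Chebyshev's inequality this event has probability at least $1/2$. The seeds remain independent, and the probability of any event determined by the seeds on $e$ grows by a factor of at most $2^r$. We may thus compute without the conditioning.

The conditioning guarantees enough positive sets to form $n$ triples $(R_1,R_2,R_3)$ for each cell, with no set used twice. In the third stage, perform the test $Q$ of every triple. Each outcome sequence of these three stages has probability $2^{-N_1}$, where $N_1\le4B$ is its length. Given this sequence, the triples are independent.

For each cell $A$, choose at least $n/2$ of its triples with the same outcome of $Q$. For $v\in A$, compute the frequency of $v\notin R_1$ among them. Label $v$ by the number $j\in[r]$ whose conditional probability is nearest to this frequency. By Hoeffding's inequality, a vertex of $e\cap A$ gets a label other than $|e\cap A|$ with conditional probability at most $2\exp(-n\Delta^4/4)\le2^{1-g}$.

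Perform the labelling stage. If it splits a cell, stop and put $\alpha=2^{-N_1}$. Otherwise every cell has one label. Call $e$ \emph{wrong} if $|e\cap A|$ differs from the label of $A$ for some cell $A$. A wrong hyperedge produces the observed outcomes with probability $\lesssim2^{-N_1-g}$. If all labels are $1$, then every hyperedge is wrong, because $k\ge1$. In that case stop and put $\alpha=2^{-N_1-g}$.

\emph{Using the estimate.} Now some cell $A$ has a label $j\ge2$. Put $n'=\lfloor g/2\rfloor$, $p=1-2^{-1/j}$ and $w=\lfloor pn'\rfloor$. Run $n'$ tests on $A$ with independent uniform columns of weight $w$. Such a column is a Bernoulli$(p)$ column conditioned on an event of probability $\gtrsim1$. So, for a hyperedge that is not wrong, each outcome has probability $\lesssim2^{-n'}$. An outcome of weight $w$ has probability
$$
\binom{n'}w^{-j}\lesssim2^{-jn'H_2(p)}\le2^{-3n'/2}.
$$
Here we used $jH_2(p)=jp\log(1/p)+1-p$, together with $jp\ge1/2$ and $p<0.3$.

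If the outcome has weight above $w$, split $A$ as in reading and put $\alpha=2^{-N_1-n'}$. Otherwise put $\alpha=2^{-N_1-3n'/2}$. Since $g\ge2n'$, these bounds cover the wrong hyperedges too.

In all cases $\Pr[e\to\y]\lesssim\alpha$ and $\alpha\ge2^{-5B}\ge2^{-h}$. By~\eqref{eq:level}, Lemma~\ref{lem:seeds} applies. The gain is $0$ after a split. Otherwise it is at least $g/4-O(1)\ge h/r^{69}-O(1)$, as $r\ge2$ and $1280\cdot700^4<2^{49}$.
\end{proof}

The proof of Lemma~\ref{lem:boost} uses the following experiment. Let $1\le D\le L=O_s(\log t)$ be integers with $\theta=D/L\le1/100$, and put $\ell=D+\lceil50\theta D\rceil\le2D$. A \emph{codebook} assigns a $D$-subset of $[L]$ to each of $2^\ell$ indices. Let $u,n,n_0\in[s]$ with $n\le n_0$, and put $\delta=1-n/n_0$.

Choose a tuple $X$ of $u$ independent uniform indices. Independently, let each of $n$ \emph{noise sources} throw $\lfloor L\ln(2-2\theta)/n_0\rfloor$ balls uniformly and independently into $[L]$. Let $Y$ be the union of the chosen codewords and the occupied positions. For $y\subseteq[L]$, let $\cL(y)$ be the set of indices whose codewords lie in $y$.

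\begin{lemma}\label{lem:mask}
There are an absolute constant $c_2$ and a codebook, depending only on $D$ and $L$, such that for every $y$ and every tuple $x$ with $u'$ distinct entries,
\begin{multline}\label{eq:many}
|\cL(y)|^{2u}\Pr[X=x,\,Y=y]\\
\lesssim2^{-L-(u-u')D+c_2L(u\theta+\delta)^2}.
\end{multline}
For $u=1$ we also have
\begin{equation}\label{eq:one}
|\cL(y)|\Pr[X=x,\,Y=y]\lesssim2^{-L+c_2L\delta^2}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
Write $|y|=(1/2+\eta)L$ and
$$
\kappa=\binom{|y|}D\Big/\binom LD\le2^{-D}e^{2|\eta|D}.
$$
In a random codebook, $|\cL(y)|$ is binomial with mean $2^\ell\kappa$. By the Chernoff bound, it reaches $\max(L+1,6\cdot2^\ell\kappa)$ with probability at most $2^{-L-1}$. So we can fix a codebook such that, for all $y$,
\begin{equation}\label{eq:list}
|\cL(y)|\lesssim\max(1,2^\ell\kappa)\lesssim2^{50\theta D}e^{2|\eta|D}.
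\end{equation}

Let $\gamma L$ be the total number of noise balls. Fix $W\subseteq y$ with $|W|=\omega L$, and add a further Poisson$(\lambda_0)$ number of balls to each position independently, where $0\le\lambda_0\le0.02$. Put $\beta=\ln2-\lambda_0-\gamma$. We claim that the union of $W$ and the occupied positions equals $y$ with probability
\begin{equation}\label{eq:tilt}
\lesssim2^{-L+|W|}\exp\bigl(L(-\eta^2/32+\omega^2/8+4\beta^2)\bigr).
\end{equation}

To see this, put $\tau=\eta/8$ and $\lambda=\ln(1+e^{-\tau})$. Then $|\lambda-\ln2|\le|\tau|\le1/16$, and $\lambda'=\lambda-\lambda_0\ge1/2$. Replace the noise by Poisson$(\lambda')$ balls in each position. The probability in question becomes
\begin{multline*}
\bigl(e^{-\lambda}(1-e^{-\lambda})\bigr)^{L/2}e^{-\tau\eta L}(1+e^\tau)^{|W|}\\
\le2^{-L+|W|}\exp\bigl(L(-\eta^2/8+\omega|\eta|/8)\bigr).
\end{multline*}
The original noise is recovered by conditioning on a total of $\gamma L$ noise balls. By Stirling's formula this event has probability $\gtrsim e^{-LI}$, where
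$$
I=\gamma\ln\frac\gamma{\lambda'}-\gamma+\lambda'\le\frac{(\lambda'-\gamma)^2}{\lambda'}\le\frac{\eta^2}{16}+4\beta^2.
$$
Since $\omega|\eta|/8\le\eta^2/32+\omega^2/8$, the claim follows.

Take $\lambda_0=0$ and let $W$ be the union of the codewords of $x$. We may assume $W\subseteq y$. Then $|W|\le u'D$ and $0\le\beta\le2\theta+\delta+s/L$. Multiply~\eqref{eq:tilt} by $\Pr[X=x]\le2^{-uD}$ and by the $2u$-th power of~\eqref{eq:list}. The inequality $4u\theta|\eta|\le\eta^2/32+128u^2\theta^2$ gives~\eqref{eq:many}.

Let $u=1$. The probability $\Pi=\Pr[Y=y\mid X=x]$ is the same for all codewords inside $y$. By~\eqref{eq:list}, it suffices to bound $2^{-\ell}\Pi$ and $\kappa\Pi$. The same application of~\eqref{eq:tilt} gives
$$
\Pi\lesssim2^{-L+D+50\theta D+12L\delta^2},
$$
which bounds the first quantity. The second is the probability of $Y=y$ when the codeword is a uniform $D$-set. Such a set is a Bernoulli$(\theta)$ set conditioned on an event of probability at least $1/(L+1)$. So we can apply~\eqref{eq:tilt} with $W=\emptyset$ and $\lambda_0=-\ln(1-\theta)$. Now $0\le\beta\le\delta+s/L$, and~\eqref{eq:one} follows.
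\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:boost}]
The hypothesis gives $r>c_1^{100}$, so we may take $r$ above any absolute constant. We may also assume $\sigma\ge s$, since otherwise the required gain is $O_s(1)$.

Let $M+j(e)$ be the number of vertices of $e$ in low cells, so that $0\le j(e)\le k$. The noise sources will be the vertices of the high cells. We take $n_0=r-M\ge r/2$. For the hyperedge $e$ this gives $n=n_0-j(e)$ and $\delta\le2j(e)/r$.

\emph{Case $k\le r^{0.2}$.} Put
$$
D=\lfloor\min(2r^{0.02}\sigma,a^*/2)\rfloor,\qquad L=D\lceil\sqrt r\rceil.
$$
Give each cell its own block of $L$ tests. Every vertex takes a uniform index and joins the tests of its codeword in the block of its cell. Every high vertex also acts as an independent noise source in each block. Run all blocks in one stage, and let $y_i$ be the set of positive tests in block $i$. The defectives of $V_i$ have their indices in $\cL(y_i)$. Discard the other vertices and read the index in each cell. The number of tests is
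$$
N=mL+\sum_i\log|\cL(y_i)|+O_s(\log\log t).
$$

Fix $e$ and put $u_i=|e\cap V_i|$. The blocks are independent copies of the experiment, with $u=u_i$. We use~\eqref{eq:one} when $u_i=1$ and~\eqref{eq:many} otherwise. The values $u_i\ge2$ sum to at most $2k$, so the terms with $c_2$ sum to at most
$$
2c_2L\Bigl(4k^2\theta^2+r\cdot\frac{4k^2}{r^2}\Bigr)\le\frac{32c_2k^2D}{\sqrt r}\le\min\Bigl(\sigma,\frac{kD}2\Bigr).
$$
In a cell that is not split, the outcomes determine the tuple of indices, and $u'=1$. In a split cell there are at most $|\cL(y_i)|^{u_i}$ possible tuples. Hence $\Pr[e\to\y]\lesssim\alpha(\y)$, where $\alpha(\y)=2^{-N-kD/2}$ if no cell is split and $\alpha(\y)=2^{-N+\sigma}$ otherwise.

It remains to check condition (ii) of Lemma~\ref{lem:seeds}. If $T$ contains a high vertex, it holds because $\alpha(\y)\gtrsim2^{-r^{70}\sigma}$. Otherwise each seed on $T$ is a uniform string of $\ell\le a^*$ bits, and (ii) follows from~\eqref{eq:astar}. Up to rounding, $kD/2$ is the required gain.

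\emph{Case $k>r^{0.2}$.} For $\sigma\le x\le r^2\sigma$, we describe a step that gains $-x$ if it splits a cell and $(r^{0.05}-1)x$ otherwise. Run it with $x=r^{0.05i}\sigma$ for $i=0,\dots,39$, stopping at the first split. The gains telescope to $-\sigma$ after a split. Without one they sum to $(r^2-1)\sigma\ge kr^{0.02}\sigma$, as required.

Suppose that the earlier steps used $N'$ tests and gained $g'$. The consistent hyperedges then have total weight $\lesssim Z$, where $Z=2^{-N'-g'}$. Put $a=\lfloor x/(2M)\rfloor$. A random $a$-bit map on the low vertices is constant on $e\cap V_i$ for all low $V_i$ with probability $2^{-aj(e)}$. By averaging, we can fix a map for which the consistent hyperedges with this property satisfy
\begin{equation}\label{eq:avg}
\sum_e\nu(e)2^{aj(e)}\lesssim Z.
\end{equation}
Read this map in the low cells, using at most $x/2+O_s(\log\log t)$ tests. If a cell splits, stop; the step gains $-x$. Otherwise only hyperedges counted in~\eqref{eq:avg} remain. If there are no high cells, then $j(e)=k$ for all $e$, and the gain $ka-x/2$ is already enough.

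Otherwise put
$$
D=\lfloor r^{0.05}x/k\rfloor,\qquad L=D\lceil r^{1.9}\rceil.
$$
Run a single block of $L$ tests, in which every high vertex both takes a uniform index and acts as a noise source. Low vertices have no seeds and take no part. Let $y$ be the set of positive tests, and read the index within $\cL(y)$ in every high cell. This takes
$$
N_2=L+(m-M)\log|\cL(y)|+O_s(\log\log t)
$$
tests.

Fix $e$ and write $j=j(e)$. Apply~\eqref{eq:many} with $u=n=r-M-j\ge m-M$. The term with $c_2$ is at most
$$
2c_2\Bigl(r^2\theta D+\frac{4Ljk}{r^2}\Bigr)\le\frac{2c_2(1+8j)x}{r^{0.05}}\le\frac x2+\frac{jx}{4M}.
$$
If no cell splits, the tuple of indices is determined and $u-u'\ge k-j$. Otherwise there are at most $|\cL(y)|^u$ tuples. Since $D+x/(4M)\le a+1$, we obtain
$$
\Pr[e\to\y]\lesssim2^{aj}\,2^{-N_2+x/2-G},
$$
where $G=kD$ if no cell splits and $G=0$ otherwise.

By~\eqref{eq:avg}, condition (i) of Lemma~\ref{lem:seeds} holds with $\alpha(\y)=Z2^{-N_2+x/2-G}$. The tests and gains of all 40 steps total at most $r^5\sigma+O_s(\log\log t)$. So $\alpha(\y)\gtrsim2^{-r^{70}\sigma}$, and (ii) holds because only high vertices have seeds. Counting also the tests on the low cells, the step gains $G-x$. Since $kD\ge r^{0.05}x-s$, this is the claimed gain.
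\end{proof}

\end{document}
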